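\documentclass[12pt]{article}

\usepackage{amsmath,amssymb,amsthm}
\usepackage{a4wide}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\Rl}{\mathbb{R}}
\newcommand{\dd}{\,{\rm d}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cY}{\mathcal{Y}}
\newcommand{\cZ}{\mathcal{Z}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\Pb}{\overline{P}}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{prop}[lemma]{Proposition}
\newtheorem{fact}[lemma]{Fact}
\numberwithin{lemma}{section}
\numberwithin{theorem}{section}
\numberwithin{equation}{section}

\title{Tilings of a half-hexagon and the scaling limit of random
$k$-triangulations with $k$ proportional to $n$}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider a uniformly random $k$-triangulation of a convex $n$-gon when $k/n$
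tends to a limit in $(0,1/2)$. Equivalently, $n-2k$ particles are reversed by a
minimal number of adjacent swaps within $n$ alternating odd and even rounds. We
prove that with high probability all rescaled trajectories are uniformly close
to members of an explicit two-parameter family of curves, and we find the
limiting distribution of the parameters. The curves interpolate between the sine
curves of random sorting networks and zigzag lines. We also construct the local
limit in the bulk and compute its speed distribution. The proofs rest on the
statistics of lozenge tilings of a half-hexagon next to its wall, studied in
\cite{Sch11}.
\end{abstract}

\section{Introduction}
The subject of this article is a random way of reversing a list in a prescribed
number of parallel rounds. Fix $k\ge1$ and $R\ge2$, put $n=R+2k$, and place $R$
particles on the sites $1,\ldots,R$. A \emph{gate} is a pair $(j,t)\in\Z^2$ with
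$1\le j\le R-1$ and $j+t$ even. We call $j$ its \emph{level} and $t$ its
\emph{round}. A \emph{network} is a set of $\binom R2$ gates in the rounds
$1,\ldots,n$, called \emph{swaps}, with the following property: if each swap
$(j,t)$ exchanges the particles at the sites $j$ and $j+1$ in round $t$, then
the particles end up in reverse order. We give the set of networks the uniform
distribution.

Networks encode \emph{$k$-triangulations} of a convex $n$-gon, that is, maximal
sets of diagonals of which no $k+1$ cross pairwise \cite{PP12,Stu11}. The
particles correspond to the $R$ star polygons of which a $k$-triangulation is
composed \cite{PS09}. Serrano and Stump \cite{SS12} found a further bijection
with families of $k$ non-crossing Dyck paths of length $2R$, which are the
lozenge tilings of the $(k,R)$-half-hexagon of \cite{FN09}. For $k$ and $R$
growing proportionally, Schwerdtfeger \cite{Sch11} showed that the tiles on a
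vertical line are governed, next to the wall, by a sine kernel minus its mirror
image. We show that this microscopic layer of the tiling determines the
macroscopic shape of the $k$-triangulation.

Suppose that $R/n\to r\in(0,1)$, and measure position by $y=(2j-R)/n$ and time
by $s=2t/n$. Our main result is that, in the limit, every particle oscillates
between two values $-a$ and $a$. Up to a time shift, it passes the height $y$ on
its way up at time
\begin{equation}\label{curve}
s_a(y)=\frac2\pi\Big(y\gamma+\arctan(y\cot\gamma)\Big),\qquad
\gamma=\gamma_a(y)=\arccos\sqrt{\frac{1-a^2}{1-y^2}}.
\end{equation}
These curves do not depend on $r$. The phases are uniformly distributed, and the
fraction of particles of amplitude at least $a$ is
$r^{-1}\sqrt{(r^2-a^2)/(1-a^2)}$ for $0\le a\le r$.

If instead $k\to\infty$ with $R$ fixed, the sequence of swaps becomes a uniform
reduced word of the reverse permutation. This is the random sorting network of
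Angel, Holroyd, Romik and Vir\'ag \cite{AHRV07}. Their conjecture that its
trajectories approach sine curves as $R\to\infty$ was proved by Dauvergne
\cite{Dau22}, building on \cite{ADHV19,GR19,DV20}, and his theorem is the
closest earlier result. We are not aware of a previous result or conjecture on
the trajectories for $k$ proportional to $n$. In this regime a positive fraction
of the gates are swaps, and the bound of one step per round is felt on the large
scale. Moreover, the local limits at different heights are no longer time
changes of one process, so there is a whole family of unknown speed
distributions.

We use several ideas from the work on sorting networks. The Edelman--Greene
algorithm was localised in \cite{ADHV19,GR19}. The relations between speeds,
particle flux and swap rate go back to \cite{DV20}. From \cite{Dau22} we take
the principle that trajectories minimise flux, the plan of finding the speeds by
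inverting an integral transform, and the use of typical trajectories to control
all others. The step that identifies our limit is a short convexity argument
(Lemma~\ref{lem:action}). It gives one inequality for each value of a Lagrange
multiplier, and the total number of swaps forces all of them to be equalities.
Letting $r$ vary turns these equalities into Abel's integral equation. No limit
theorem for sorting networks is assumed.

\medskip
\noindent
\textbf{Outline of the paper:} Section~\ref{sec:model} describes the model and
states the theorems. Section~\ref{sec:corr} treats the correlations of the
half-hexagon near the wall, and Section~\ref{sec:local} transfers them to
networks. In Section~\ref{sec:var} we find the speed distribution.
Section~\ref{sec:proofs} contains the proof of the limit theorem for the
trajectories.

\section{Random multitriangulations}\label{sec:model}

Label the vertices of the $n$-gon by $0,\ldots,n-1$. A diagonal is
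\emph{relevant} if there are at least $k$ vertices on each side of it. The other
diagonals belong to every $k$-triangulation. Let $w_0\in S_R$ be the reverse
permutation and $\mathsf s_j$ the transposition $(j\ j+1)$.

\begin{fact}[\cite{Stu11,PP12}, see also Section 2.1 of \cite{CLS14}]
\label{fact:stump}
List the relevant diagonals $\{u<u'\}$ lexicographically and attach the letter
$\mathsf s_{u'-u-k}$ to $\{u<u'\}$. A set of relevant diagonals is the relevant
part of a $k$-triangulation if and only if the letters of the remaining relevant
diagonals form a reduced word of $w_0$.
\end{fact}

Assign to the gate $(j,t)$ the diagonal $\{(t-j)/2,\,(t+j)/2+k\}$ modulo $n$.
This identifies the relevant diagonals with the orbits of gates under
$(j,t)\mapsto(R-j,t+n)$. Given a $k$-triangulation, call a gate a swap if its
diagonal is absent.

A \emph{cut} consists of one gate $(j,c(j))$ on each level, with
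$|c(j+1)-c(j)|=1$. Its \emph{window} is the set of gates with
$c(j)<t\le c(R-j)+n$, and it meets each orbit once. Read the swaps in a window
in the order of their rounds. For $c(j)=j-2$ this gives the word of
Fact~\ref{fact:stump}, up to commutations. Raising a local minimum of $c$ by $2$
either leaves the word unchanged, or removes an initial letter $\mathsf s_j$ and
appends $\mathsf s_{R-j}$. As $\mathsf s_jw_0=w_0\mathsf s_{R-j}$, being a
reduced word of $w_0$ is a property which does not depend on the cut. Any $n$
consecutive rounds form a window. Hence $k$-triangulations correspond to
networks, which from now on are extended to all $t\in\Z$.

Let $X_i(t)$ be the site of particle $i$ after round $t$, with $X_i(0)=i$. The
preceding discussion gives three properties:
\begin{itemize}
\item $X_i(t+n)=R+1-X_i(t)$;
\item two particles swap exactly once in any $n$ consecutive rounds;
\item the law of the set of swaps is invariant under $t\mapsto t+2$ and under
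$t\mapsto-t$.
\end{itemize}
Throughout, limits are taken as $n\to\infty$ with
\begin{equation}\label{regime}
R/n\longrightarrow r\in(0,1).
\end{equation}
Interpolate $X_i$ linearly and put $Z_i(s)=(2X_i(ns/2)-R-1)/n$. These functions
lie in the space $\cC$ of $1$-Lipschitz functions on $\Rl$ with $Z(s+2)=-Z(s)$,
which is compact in the uniform norm.

We now define the limit. For $0<a<1$ the function $s_a$ of \eqref{curve} extends
continuously to $[-a,a]$, with $s_a(\pm a)=\pm1$. From
$\gamma_a'=-y\cot\gamma_a/(1-y^2)$ one finds
\begin{equation}\label{speed}
s_a'(y)=\frac1{v(\gamma_a(y))},\qquad
v(\gamma):=\frac{\pi}{2(\gamma+\cot\gamma)}.
\end{equation}
The function $v$ increases strictly from $0$ to $1$ on $[0,\pi/2]$. Let
$Y_a\in\cC$ be the function which inverts $s_a$ on $[-1,1]$, and let $Y_0=0$.
Then $Y_a$ is continuously differentiable and depends continuously on $a$. At a
given height its speed is strictly increasing in the \emph{amplitude} $a$. Put
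\[
\cY_r=\{Y_a(\,\cdot-s_0):\ 0\le a\le r,\ s_0\in\Rl/4\Z\}.
\]
Let $M_r$ be the probability measure on $\cY_r$ under which $s_0$ is uniform and
independent of $a$, and
\begin{equation}\label{amplitude}
M_r(a\ge x)=\frac1r\sqrt{\frac{r^2-x^2}{1-x^2}},\qquad 0\le x\le r.
\end{equation}

\begin{theorem}\label{thm:global}
Assume \eqref{regime}. For a uniformly random $k$-triangulation of the $n$-gon
the following hold in probability.
\begin{enumerate}
\item The empirical measure $R^{-1}\sum_i\delta_{Z_i}$ on $\cC$ converges weakly
to $M_r$.
\item The set $\{Z_1,\ldots,Z_R\}$ converges to $\cY_r$ in the Hausdorff metric.
In particular,
\[
\max_{1\le i\le R}\ \min_{Y\in\cY_r}\|Z_i-Y\|_\infty\longrightarrow0 .
\]
\end{enumerate}
\end{theorem}

\noindent
\textbf{Remark:} The relevant edges of the $i$th star polygon are the gates at
which particle $i$ meets a neighbour without swapping \cite{PP12,Stu11}. Up to a
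rotation, the point $(y,s)$ stands for the chord of the unit circle whose ends
have arguments $\frac\pi2(s\pm(1+y))$. So the theorem describes the edges of all
the stars at once.

\smallskip
\noindent
\textbf{Remark:} As $a\to0$ we have $Y_a(s)/a\to\sin(\pi s/2)$. As $r\to0$ the
law of $a/r$ tends to that of $\sqrt{1-U^2}$ with $U$ uniform on $[0,1]$. So the
formulas degenerate to the Archimedean limit of \cite{Dau22}. As $a\to1$, $Y_a$
tends to the zigzag line with slopes $\pm1$. The boundary cases $r=0$ and $r=1$
are not covered by our theorems.

\medskip
The local behaviour at height $y\in(-r,r)$ depends on $(r,y)$ only through the
angle
\begin{equation}\label{alpha}
\alpha(y)=\gamma_r(y)\in(0,\pi/2),\qquad
\sin^2\alpha(y)=\frac{r^2-y^2}{1-y^2}.
\end{equation}
Let $\Lambda=\{(j,t)\in\Z^2: j+t\text{ even}\}$. A subset of $\Lambda$, viewed
as a set of swaps, moves particles on $\Z$.

\begin{theorem}\label{thm:local}
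For each $\alpha\in(0,\pi/2)$ there is a probability measure $\mu_\alpha$ on
subsets of $\Lambda$, invariant and ergodic under translations by $\Lambda$,
with the following properties.
\begin{enumerate}
\item Assume \eqref{regime}, and let $(j_n,t_n)$ be gates with
$(2j_n-R)/n\to y\in(-r,r)$. The set of swaps, translated by $-(j_n,t_n)$,
converges to $\mu_{\alpha(y)}$ in finite-dimensional distributions.
\item Under $\mu_\alpha$ each gate is a swap with probability
$q(\alpha)=(2\alpha+\sin2\alpha)/\pi$.
\item Under $\mu_\alpha$, let $X$ be the trajectory starting from a site chosen
independently and uniformly in $\{0,1\}$. As $t\to\infty$, $X(t)/t$ converges in
law to a symmetric random variable $V$ with
\begin{equation}\label{speedlaw}
\Prob\big(|V|\le v(\gamma)\big)=\frac2\pi\left(\arcsin\frac{\sin\gamma}{\sin\alpha}
-\frac{\gamma\sqrt{\sin^2\alpha-\sin^2\gamma}}{\cos\gamma}\right),
\qquad0\le\gamma\le\alpha.
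\end{equation}
\end{enumerate}
\end{theorem}

\noindent
\textbf{Remark:} By \cite[Theorem 4.4]{SS12}, the diagonals at one vertex
correspond to the returns of the lowest Dyck path. The value of $q$ can
therefore also be obtained from \cite{Sch11}. The other assertions involve the
diagonals at many vertices, and hence many paths and many vertical lines.

\section{Correlation functions of the half-hexagon}\label{sec:corr}

After doubling the ordinates of \cite{Sch11}, a tiling of the
$(k,R)$-half-hexagon is a family of paths
\[
0<x_1(m)<\ldots<x_k(m),\qquad0\le m\le2R,
\]
with steps $\pm1$ and $x_i(0)=x_i(2R)=2i-1$. We choose the family uniformly and
call the points $(m,x_i(m))$ \emph{occupied}. Let $\cB_j^L$ be the event that
the $L$ lowest points $(2j,1),(2j,3),\ldots,(2j,2L-1)$ on the line $m=2j$ are
all occupied.

\begin{prop}\label{prop:kernel}
Assume \eqref{regime}. Let $m_n$ be even with $(m_n-R)/n\to y\in(-r,r)$, and put
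$\alpha=\alpha(y)$. The occupied points, translated by $(-m_n,0)$, converge in
finite-dimensional distributions to the determinantal process on
$\{(m,x):x>0,\ m+x\text{ odd}\}$ with kernel
\begin{equation}\label{kernel}
K_\alpha(m,x;m',x')=\begin{cases}
\displaystyle\phantom{-}\frac4\pi\int_0^{\pi/2-\alpha}
(2\cos\theta)^{m-m'}\sin x\theta\,\sin x'\theta\dd\theta,&m\le m',\\[3mm]
\displaystyle-\frac4\pi\int_{\pi/2-\alpha}^{\pi/2}
(2\cos\theta)^{m-m'}\sin x\theta\,\sin x'\theta\dd\theta,&m>m'.
\end{cases}
\end{equation}
This process is invariant and mixing under $m\mapsto m+2$. It gives positive
probability to every $\cB_j^L$, and probability $1-q(\alpha)$ to $\cB_j^1$.
\end{prop}

For $m=m'$ this is the modified sine kernel of \cite{Sch11}; see \cite{NNS26}
for related hard-wall limits. We derive the extension to several lines by the
method of spectral projections of \cite{BO07}, which Gorin \cite{Gor08} applied
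to the full hexagon.

Let $Tf(x)=f(x-1)+f(x+1)$. We identify odd functions with their restrictions to
$x>0$. Then $T$ is the transfer matrix of a walk killed at $0$. Let $(f_i)$ and
$(g_i)$ be bases of the odd functions supported on $\{\pm1,\pm3,\ldots,\pm(2k-1)\}$
with $\sum_{x>0}T^{2R}f_i(x)g_{i'}(x)=\delta_{ii'}$. By the
Lindstr\"om--Gessel--Viennot formula and the Eynard--Mehta theorem \cite{BR05},
the occupied points are determinantal with kernel
\begin{equation}\label{EM}
K_{m,m'}(x,x')=\sum_iT^mf_i(x)\,T^{2R-m'}g_i(x')-\mathbf 1_{m>m'}T^{m-m'}(x,x').
\end{equation}

For $|x|\le A$ and $x\equiv A\bmod 2$ put
$\varphi_A(x)=1/\big(\frac{A+x}2\big)!\big(\frac{A-x}2\big)!$, and put
$\varphi_A(x)=0$ otherwise. Then $T(\varphi_Af)=\varphi_{A+1}U_Af$, where
\[
U_Af(x)=\frac{A+1+x}2\,f(x-1)+\frac{A+1-x}2\,f(x+1).
\]
The operator $U_A$ maps $x^i$ to $(A+1-i)x^i$ plus terms of lower degree. On the
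line $m$ we write
\[
A=m+2k-1,\qquad B=2R-m+2k-1,\qquad w_m=\varphi_A\varphi_B .
\]
Let $\langle\cdot,\cdot\rangle_m$ be the scalar product with the even weight
$w_m$, and let $\pi_i^m$, $0\le i\le\min(A,B)$, be its monic orthogonal
polynomials. The symmetry of $T$ gives
$\langle U_{A-1}f,g\rangle_m=\langle f,U_Bg\rangle_{m-1}$. Hence for $i<2k$
\begin{equation}\label{ladder}
U_{A-1}\pi_i^{m-1}=(A-i)\pi_i^m,\qquad U_B\pi_i^m=(B+1-i)\pi_i^{m-1}.
\end{equation}
Moreover, $U_{A-1}U_B$ is symmetric and triangular on the polynomials of degree
at most $\min(A,B)$, which we identify with the functions on the support of
$w_m$. Its eigenfunctions are therefore the $\pi_i^m$, with the decreasing
non-negative eigenvalues
\[
\lambda_i^m=(A-i)(B+1-i).
\]

\begin{proof}[Proof of Proposition \ref{prop:kernel}]
All lines considered are at bounded distance from $m_n$. Let $J_m$ be the
restriction of $w_m^{1/2}U_{A-1}U_Bw_m^{-1/2}/\lambda_0^m$ to odd functions,
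extended by zero off the support of $w_m$. It is a self-adjoint contraction. For
odd $i$ it has a unit eigenvector $\psi_i^m$ proportional to $w_m^{1/2}\pi_i^m$,
with eigenvalue $\kappa_i^m=\lambda_i^m/\lambda_0^m$. By \eqref{alpha},
\[
\kappa_{2k-1}^m=\frac{m(2R-m+1)}{(m+2k-1)(2R-m+2k)}\longrightarrow\sin^2\alpha .
\]
A fixed row of $J_m$ has at most three non-zero entries, and they tend to those
of $T^2/4$. So $J_m\to T^2/4$ strongly. On each parity class, $T^2/4$ is
diagonalised by the functions $\sin x\theta$, $0<\theta<\pi/2$, with spectral
measure $\frac4\pi{\rm d}\theta$ and multiplier $\cos^2\theta$. Strong
convergence passes to bounded piecewise continuous functions of the operators,
because the limit has no eigenvalues. Enclosing $\kappa^m_{2k-1}$ between fixed
thresholds, we obtain for each integer $e\ge0$
\begin{equation}\label{spectral}
\sum_{i<2k,\ i\text{ odd}}(\kappa_i^m)^{-e}\psi_i^m(x)\psi_i^m(x')\longrightarrow
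\frac4\pi\int_0^{\pi/2-\alpha}(\cos\theta)^{-2e}\sin x\theta\,\sin x'\theta\dd\theta .
\end{equation}

In \eqref{EM} take $f_i$ and $g_i$ proportional to $\varphi_{2k-1}\pi_i^0$, for
odd $i<2k$. By \eqref{ladder}, $T^mf_i$ is proportional to $\varphi_A\pi_i^m$
and $T^{2R-m}g_i$ to $\varphi_B\pi_i^m$. So the bases are biorthogonal, and
after normalisation
\[
T^mf_i(x)\,T^{2R-m}g_i(x')=\frac{G(x)}{G(x')}\psi_i^m(x)\psi_i^m(x'),
\qquad G=\sqrt{\varphi_A/\varphi_B}.
\]
Here $G(x)/G(x')\to1$. Thus \eqref{spectral} with $e=0$ gives \eqref{kernel} for
$m=m'$. The case $m>m'$ follows from $K_{m,m'}=T^{m-m'}(K_{m',m'}-I)$.

For $m<m'$ we use that, by \eqref{ladder}, on any fixed range of $x$
\[
T^{m-1}f_i=(\kappa_i^m)^{-1}N_mT^mf_i,\qquad
N_m=\varphi_{A-1}U_B\varphi_A^{-1}/\lambda_0^m .
\]
The two-diagonal matrix $N_m$ does not depend on $i$ and tends entrywise to
$T/4$. Put $e=m'-m$. Uniformly in $i<2k$, the numbers $\kappa_i^{m'}$ are
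bounded away from zero and
$\kappa_i^{m+1}\cdots\kappa_i^{m'}=(\kappa_i^{m'})^e(1+O(1/n))$. By
orthonormality the error term contributes $O(1/n)$ to each matrix entry. Hence
$K_{m,m'}$ tends to $(T/4)^e$ applied to the right side of \eqref{spectral},
which is \eqref{kernel}.

Dividing $K_\alpha$ by $(2\sin\alpha)^{m-m'}$ changes no correlation function.
The resulting kernel tends to zero as $|m-m'|\to\infty$, by dominated
convergence, and this implies mixing. The probability of $\cB_j^L$ is a Gram
determinant of linearly independent functions, so it is positive. For $L=1$ it
equals $\frac4\pi\int_0^{\pi/2-\alpha}\sin^2\theta\dd\theta=1-q(\alpha)$.
\end{proof}

We shall also need a bound that stays valid up to the end of the wall.

\begin{lemma}\label{lem:gap}
For all $k$, $R$, $1\le j\le R/2$ and $L\ge1$ we have
$\Prob(\cB_j^L)\le n^2/(2jRL^2)$.
\end{lemma}

\begin{proof}
We may assume $L\le k$. Put $m=2j$, so that $A\le B$ and $A$ is odd. The
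probability is a principal minor of the orthogonal projection onto
$\psi_1^m,\psi_3^m,\ldots,\psi_{2k-1}^m$. It is at most the smallest eigenvalue
of the corresponding submatrix. Since $\lambda_i^m\ge mR$ for $i<2k$, every odd
$f\ne0$ supported in $|x|<2L$ satisfies
\begin{equation}\label{rayleigh}
\Prob(\cB_j^L)\le\frac{\langle U_Bf,U_Bf\rangle_{m-1}}{mR\,\langle f,f\rangle_m}.
\end{equation}
We take $f=\chi\pi_A^m$ with $\chi(x)=(1-|x|/2L)_+$, and write
$u=w_m(\pi_A^m)^2$. As $\lambda_A^m=0$, the two terms of $U_B\pi_A^m(x)$ cancel
for even $|x|<A$. Their squares, multiplied by $w_{m-1}(x)$, are
\begin{equation}\label{balance}
\tfrac14(A+1-x)(B+1+x)\,u(x-1)=\tfrac14(A+1+x)(B+1-x)\,u(x+1).
\end{equation}
So $u$ is non-increasing for $x>0$. Also, $w_{m-1}(x)(U_Bf(x))^2$ equals
\eqref{balance} times $(\chi(x-1)-\chi(x+1))^2$. Let
$\Sigma=\sum_{|x|<2L}u(x)$. Since $A+B+2=2n$, the numerator in \eqref{rayleigh}
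is at most $n^2\Sigma/4L^2$. The mean of $\chi$ on $\{1,3,\ldots,2L-1\}$ is
$1/2$, so the mean of $\chi^2$ is at least $1/4$. Chebyshev's sum inequality now
gives $\langle f,f\rangle_m\ge\Sigma/4$.
\end{proof}

\section{From tilings to networks}\label{sec:local}

\subsection{The bijection and its locality}
We need a form of the bijection of \cite{SS12} in which its locality can be
seen. The \emph{staircase} consists of the cells $(i,c)$ with $i,c\ge1$ and
$i+c\le R$, in matrix coordinates. Its \emph{corner $j$} is the cell $(j,R-j)$.
A standard tableau of this shape, with entries $1,\ldots,N=\binom R2$, is
emptied by repeating the following \emph{slide}. Remove the largest entry, which
lies in a corner. Move into the hole the larger of the entries above it and to
its left, and continue until the hole has no such neighbour. Let $j_\ell$ be the
corner at which the entry $\ell$ is removed.

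\begin{fact}[\cite{EG87}, see also \cite{AHRV07}]\label{fact:EG}
The map sending a tableau to $\mathsf s_{j_1}\cdots\mathsf s_{j_N}$ is a
bijection from standard staircase tableaux to reduced words of $w_0$.
\end{fact}

\begin{lemma}\label{lem:bijection}
There is a bijection from tilings of the $(k,R)$-half-hexagon to networks with
the following properties.
\begin{enumerate}
\item $\cB_j^L$ holds if and only if none of the gates $(j,j-2l)$, $0\le l<L$,
is a swap.
\item Suppose that $\cB_a^L$ and $\cB_b^L$ hold, where $1\le a<b<R$. Then the
swaps among the gates $(j,j-2l)$ with $a<j<b$ and $0\le l<L$ are a function of
the occupied points $(m,x)$ with $2a<m<2b$ and $x\le2L+b-a$. In the coordinates
$j-a$ and $m-2a$ this function depends only on $L$ and $b-a$.
\end{enumerate}
\end{lemma}

\begin{proof}
The Dyck paths $x_p-(2p-1)$, $1\le p\le k$, are the level lines of the array
\begin{equation}\label{D}
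D(i,c)=\#\{p:\ x_p(R+i-c)-(2p-1)\le R-i-c\}
\end{equation}
on the staircase. This identifies tilings with arrays with values in
$\{0,\ldots,k\}$ that decrease weakly along rows and columns. The event
$\cB_j^L$ says that $D\ge L$ at corner $j$. Setting $\tau(i,c)=k+i-D(i,c)$
identifies these arrays with the semistandard tableaux whose entries in row $i$
are at most $k+i$.

In a standard tableau, $j_\ell<j_{\ell+1}$ holds exactly when $\ell$ is a
descent, that is, when $\ell+1$ lies in a lower row than $\ell$. Indeed, jeu de
taquin slides preserve descents. Also $j_\ell\ne j_{\ell+1}$, and a slide
changes only one corner. So $\ell$ is already in corner $j_\ell$ when $\ell+1$
is removed.

A semistandard tableau is the same as a standard tableau, obtained by numbering
equal entries from left to right, together with values
$1\le e_1\le\ldots\le e_N$ that increase strictly at the descents. By
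Fact~\ref{fact:EG}, semistandard staircase tableaux therefore correspond to
those sets of pairs $(e,j)$, $e\ge1$, that give a reduced word of $w_0$ when
read by increasing $e$ and, for equal $e$, by decreasing $j$. The first and
largest value removed at corner $j$ is $\tau(j,R-j)$. So the bounds on the rows
say exactly that $e\le k+j$ for all pairs. Send $(e,j)$ to the gate $(j,j-2l)$,
where $l=k+j-e$. The pairs with $1\le e\le k+j$ fill the window of the cut
$c(j)=-j-2k$, and on adjacent levels the reading order agrees with the order of
the rounds. This is the bijection. The smallest $l\ge0$ with a swap at
$(j,j-2l)$ is $D(j,R-j)$, which proves 1.

To prove 2 we express the algorithm in terms of $D$, with the value $\infty$ in
vacated or missing cells. Run through the pairs $(j,l)$ by decreasing $j-l$ and,
in case of a tie, by increasing $j$. If the current value at corner $j$ is $l$,
record the swap $(j,j-2l)$ and slide. A hole with the values $D^\uparrow$ above
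it and $D^\leftarrow$ to its left receives the value
$\min(D^\uparrow+1,D^\leftarrow)$. It moves up if $D^\uparrow<D^\leftarrow$, and
to the left otherwise. The array stays monotone, and the value in a given cell
never decreases.

Let $\Theta=\{(i,c):a<i\le R-c<b\}$. A slide from corner $j$ visits only cells
with $i\le j\le R-c$, so it misses $\Theta$ unless $a<j<b$. Every upper or left
neighbour of $\Theta$ outside $\Theta$ lies weakly north-west of corner $a$ or
of corner $b$. Its value is therefore at least $L$ at all times. A slide with
$l\ge L$ does not change $\min(D,L)$.

Consider a slide with $a<j<b$ and $l<L$. As long as one of $D^\uparrow$ and
$D^\leftarrow$ is less than $L$, the hole stays in $\Theta$, and its move and
the new truncated value are determined by $\min(D,L)$. Once both are at least
$L$, the hole receives a value at least $L$, and the rest of the slide does not
change $\min(D,L)$. So the restriction of $\min(D,L)$ to $\Theta$ evolves
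autonomously and determines the swaps in question. In the coordinates
$(i-a,R-c-a)$ the rules involve only $L$ and $b-a$. By \eqref{D}, the initial
state is determined by the occupied points named in 2.
\end{proof}

\subsection{The local limit}
\begin{proof}[Proof of parts 1 and 2 of Theorem \ref{thm:local}]
Consider the process \eqref{kernel} and fix $L$. By Proposition~\ref{prop:kernel}
and the ergodic theorem, $\cB_j^L$ occurs for infinitely many positive and
infinitely many negative $j$. The rule of Lemma~\ref{lem:bijection} therefore
decides for every gate $(j,j-2l)$, $l\ge0$, whether it is a swap. Different
choices of $a,b,L$ give the same answer almost surely, because each finite
pattern of positive probability occurs in a finite tiling. The resulting process
on the half-plane $t\le j$ is a factor of the process \eqref{kernel}. So it is
invariant and mixing under translation by $(1,1)$.

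Take a finite set of gates in this half-plane, and $L$ larger than all their
indices $l$. With probability close to one, events $\cB^L_a$ and $\cB^L_b$ occur
on both sides of the set within a large fixed distance. In that case the states
of the gates are a fixed function of finitely many occupation variables.
Proposition~\ref{prop:kernel} with $m_n=2j_n$ thus gives convergence on the
half-plane when $t_n=j_n$.

Networks are invariant in law under $t\mapsto t+2$, and such shifts move any
finite set into the half-plane. So convergence holds on all of $\Lambda$ and for
all $t_n$. The limit $\mu_\alpha$ is invariant under $\Lambda$ and mixing under
$(1,1)$. Part 2 follows from the first part of Lemma~\ref{lem:bijection} with
$L=1$.
\end{proof}

We note three more properties of $\mu_\alpha$. It is invariant under
$t\mapsto-t$, and almost surely no two particles swap twice. Both are inherited
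from finite networks. Finally, the probability of a cylinder event is continuous
in $\alpha$. This is clear for the process \eqref{kernel}. The probability that
the approximation in the proof fails is continuous in $\alpha$ and decreases to
zero with the distance. By Dini's theorem it does so locally uniformly.

\section{The associated variational problem}\label{sec:var}

Let $S(j,t)$ be the set of particles at sites $\le j$ after round $t$. For
$z=(j,t)$ and $z'=(j',t')$ put
\[
d(z,z')=|S(z)\,\triangle\,S(z')|.
\]
This pseudometric counts the trajectories that separate $z$ from $z'$. It is
defined both for finite networks and under $\mu_\alpha$. We have
$d\le|j-j'|+2|t-t'|$. Particles move by at most one site per round. Hence
$d=|j-j'|$ if $|j-j'|\ge|t-t'|$, and $d(z,z')$ depends only on the gates within
distance $O(|z-z'|)$ of $z$.

\subsection{Local flux}
Fix $\alpha$. For $z\in\Lambda$, the subadditive ergodic theorem shows that
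$d(0,Lz)/L$ converges as $L\to\infty$, almost surely and in $L^1(\mu_\alpha)$.
Translating the configuration changes $d(0,Lz)$ by a bounded amount, so the
limit is a constant
\begin{equation}\label{F}
F_\alpha(z)=\inf_L\frac1L\E\,d(0,Lz).
\end{equation}
This function extends to a seminorm on $\Rl^2$. By stationarity and the
Lipschitz bound, $d(z_L,z_L')/L\to F_\alpha(z'-z)$ in $L^1$ whenever
$z_L/L\to z$ and $z'_L/L\to z'$. The seminorm is even in each coordinate, and
$F_\alpha(x,1)=|x|$ for $|x|\ge1$. Half the second derivative of the convex
function $F_\alpha(\cdot,1)$ is thus the law of a symmetric random variable
$V\in[-1,1]$, and
\[
F_\alpha(x,t)=\E|x-tV| .
\]
By \eqref{F}, $F_\alpha(z)$ is upper semicontinuous in $\alpha$, and in
particular measurable. For $h\ge0$ define
\[
\Pb_\alpha(h)=\inf_{\sigma\ge0}\big(F_\alpha(1,\sigma)-h\sigma\big)\in[-\infty,1],
\qquad P_\alpha(h)=\max(\Pb_\alpha(h),0).
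\]
The function $\Pb_\alpha$ is concave and non-increasing, with $\Pb_\alpha(0)=1$.
Let $\Omega_\alpha\subset\Rl^2$ be the compact convex set with support function
$F_\alpha$. It is symmetric in both axes. For $p,h\ge0$ it contains $(p,h)$ if
and only if $p\le\Pb_\alpha(h)$.

\begin{lemma}[cf.\ \cite{DV20}]\label{lem:area}
The variable $X(t)/t$ of Theorem \ref{thm:local} converges in law to $V$.
Moreover,
\[
\int_0^\infty P_\alpha(h)\dd h=\frac{q(\alpha)}2 .
\]
\end{lemma}

\begin{proof}
Let $L$ be even and put $\eta_L=L^{-1}\sum_{i\in\Z}\delta_{(i/L,\,X_i(L)/L)}$.
Since
\[
d\big((j,0),(j',L)\big)=2\,\#\{i\le j:X_i(L)>j'\}+j'-j,
\]
we have $\eta_L((-\infty,x]\times(x',\infty))\to\E(x+V-x')_+$ in probability.
Taking differences, $\eta_L$ converges vaguely in probability to the image
$\eta$ of ${\rm d}x\otimes\Prob$ under $(x,V)\mapsto(x,x+V)$. Restrict to
$0<x\le1$ and take expectations. By invariance under translation by $(2,0)$,
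this proves the first claim.

Now count the pairs $i<i'$ with $0<i\le L$ and $X_i(L)>X_{i'}(L)$. No pair swaps
twice, so inversions correspond one-to-one to swaps in the rounds $1,\ldots,L$.
By translation invariance the expected count is $q(\alpha)L^2/2$. On the other
hand, the count divided by $L^2$ is bounded, and it is the
$\eta_L\otimes\eta_L$-measure of a fixed bounded set. The boundary of this set
is null for $\eta\otimes\eta$, as both marginals of $\eta$ are Lebesgue measure.
So the ratio tends to $\E(V-V')_+$, where $V'$ is an independent copy of $V$.
Therefore $q(\alpha)=\E|V-V'|$.

Write $V=Q(p)$ with $p$ uniform on $[-1,1]$ and $Q$ odd and non-decreasing. Put
$H(p)=\int_p^1Q$, an even concave function. For $t\ge0$ we have
$\E|x-tV|=\max_p(px+tH(p))$. Hence
\begin{equation}\label{Omega}
\Omega_\alpha=\{(p,h):|p|\le1,\ |h|\le H(p)\}.
\end{equation}
The area of a quarter of this set is
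$\int_0^\infty P_\alpha=\int_0^1H=\int_0^1pQ(p)\dd p=\frac12\E|V-V'|$.
\end{proof}

\subsection{Global flux}\label{sec:globalflux}
The pair formed by $R^{-1}\sum_i\delta_{Z_i}$ and $\{Z_1,\ldots,Z_R\}$ takes
values in a compact metric space. Let $(\rho,\cZ)$ be a limit in law along a
subsequence. By Skorokhod's theorem we may assume almost sure convergence. The
law of $\rho$ is invariant under time shifts, and under $\rho$ each $Z(s)$ is
uniform on $[-r,r]$. On the strip $[-r,r]\times\Rl$ define
\begin{equation}\label{drho}
d_\rho\big((y,s),(y',s')\big)=2r\,\rho\big(\{Z(s)\le y\}\,\triangle\,\{Z(s')\le y'\}\big).
\end{equation}
The marginals have no atoms, so this is the limit of $2d/n$ at lattice points
whose rescaled coordinates $((2j-R)/n,2t/n)$ tend to the given points. It is a
Lipschitz pseudometric, invariant under $(y,s)\mapsto(-y,s+2)$, and
\begin{equation}\label{antipode}
d_\rho\big((y,s),(-y,s+2)\big)=2r .
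\end{equation}

\begin{lemma}\label{lem:upper}
Almost surely, for all $-r\le y_1<y_2\le r$, all $s$, and all integrable
$\sigma\ge0$ on $[y_1,y_2]$,
\[
d_\rho\Big((y_1,s),\big(y_2,s+\textstyle\int\sigma\big)\Big)\le
\displaystyle\int_{y_1}^{y_2}F_{\alpha(y)}(1,\sigma(y))\dd y .
\]
\end{lemma}

\begin{proof}
Both sides are continuous in the end points and in $\sigma\in L^1$. By the
triangle inequality it is enough to treat fixed rational $y_1,y_2\in(-r,r)$ and
$s$, and a rational constant $\sigma$. Choose $L$ with
$z=(L,L\sigma)\in\Lambda$. Follow the segment between the two points by a
sequence of gates $z_i=z_0+iz$. Let $G_n(y)=d(z_i,z_{i+1})/L$ on the interval of
heights, of length $2L/n$, covered by the $i$th step. By the triangle
inequality, $2d/n$ between the two ends is at most
$\int_{y_1}^{y_2}G_n+o(1)$.

We have $G_n\le1+2\sigma$. For fixed $y$, part 1 of Theorem~\ref{thm:local}
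shows that $G_n(y)$ converges in law to $d(0,z)/L$ under $\mu_{\alpha(y)}$.
Hence the expected positive part of the left side minus the right side is at
most
\[
\int_{y_1}^{y_2}\E_{\mu_{\alpha(y)}}
\left|\frac{d(0,z)}L-F_{\alpha(y)}(1,\sigma)\right|{\rm d}y .
\]
This tends to zero as $L\to\infty$, by dominated convergence.
\end{proof}

\subsection{Solution of the problem}
By \eqref{antipode} and Lemma~\ref{lem:upper}, a rising curve from $(y,s)$ to
$(-y,s+2)$ has length at least $2r$ when measured with the seminorms
$F_{\alpha(y)}$. Lemma~\ref{lem:area} prescribes the areas of their dual unit
balls. The next lemma shows that these two constraints are only just compatible.
The situation resembles the case of equality in Pu's inequality for Finsler
metrics \cite{Iva11}.

\begin{lemma}\label{lem:action}
For every $r\in(0,1)$ and $h>0$,
\begin{equation}\label{action}
\int_0^rP_{\alpha(y)}(h)\dd y=(r-h)_+ .
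\end{equation}
\end{lemma}

\begin{proof}
For $0<w\le r$ and $h\ge0$ put
$\Phi(w,h)=h+\int_0^w\Pb_{\alpha(y)}(h)\dd y$. We first show that
\begin{equation}\label{multiplier}
\text{for every $w$ there is $h\ge0$ with }\Phi(w,h)\ge r .
\end{equation}
Let $\Gamma(x)$ be the infimum of $\int_0^wF_{\alpha(y)}(1,\sigma(y))\dd y$ over
all $\sigma\ge0$ with $\int_0^w\sigma=x$. The function $\Gamma$ is finite,
convex and non-decreasing on $[0,\infty)$. Extending $\sigma$ evenly to
$[-w,w]$, we get $\Gamma(1)\ge r$ from Lemma~\ref{lem:upper} and
\eqref{antipode}. If $h$ is a subgradient of $\Gamma$ at $1$, then
\[
r-h\le\inf_x\big(\Gamma(x)-hx\big)
=\inf_{\sigma\ge0}\int_0^w\big(F_{\alpha(y)}(1,\sigma(y))-h\sigma(y)\big)\dd y
=\int_0^w\Pb_{\alpha(y)}(h)\dd y .
\]
For the last equality, minimise pointwise over growing finite sets of rational
values of $\sigma$ and use monotone convergence. This proves \eqref{multiplier}.

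Fix $h_0\in(0,r)$. Let $W_+$ be the set of $w$ for which \eqref{multiplier}
holds with some $h\ge h_0$, and $W_-$ the set for which it holds with some
$h\le h_0$. These sets cover $(0,r]$. Since $\Pb\le1$, the set $W_+$ contains
$(0,r-h_0]$. Since $\Phi(r,0)=r$, the set $W_-$ contains $r$. By connectedness,
for each $\varepsilon>0$ there are points of $W_+$ and $W_-$ at distance less
than $\varepsilon$. Let $w$ be the smaller one. Using $\Pb\le1$ again, we find
$h_-\le h_0\le h_+$ with $\Phi(w,h_\pm)\ge r-\varepsilon$. By concavity,
$\Phi(w,h_0)\ge r-\varepsilon$. As $P\ge\max(\Pb,0)$, this proves the inequality
``$\ge$'' in \eqref{action}.

In $2n$ rounds there are $n$ gates on each level and $R(R-1)$ swaps in total.
Parts 1 and 2 of Theorem~\ref{thm:local} and bounded convergence therefore give
$\int_0^rq(\alpha(y))\dd y=r^2$. By Lemma~\ref{lem:area}, the left side of
\eqref{action} has integral $r^2/2$ over $h>0$. So does the right side. Hence
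\eqref{action} holds for almost every $h$, and by monotonicity for every $h>0$.
\end{proof}

\begin{prop}\label{prop:P}
Let $\alpha\in(0,\pi/2)$. Then $P_\alpha(h)=0$ for $h\ge\sin\alpha$. For
$h=\sin\beta$ with $0\le\beta<\alpha$,
\begin{equation}\label{P}
P_\alpha(h)=\frac2\pi\left(\arccos\frac{\tan\beta}{\tan\alpha}-\gamma\sin\beta\right),
\qquad\gamma=\arccos\frac{\cos\alpha}{\cos\beta}.
\end{equation}
\end{prop}

\begin{proof}
Denote the asserted function by $P^*_\alpha(h)$. It is continuous, and for
$0<h<\sin\alpha$ differentiation gives
\begin{equation}\label{derivatives}
\frac{\partial P^*}{\partial h}=-\frac1{v(\gamma)},\qquad
\frac{\partial P^*}{\partial\alpha}
=\frac2\pi\,\frac{h\cos^2\alpha}{\sin\alpha\sqrt{\sin^2\alpha-h^2}} .
\end{equation}
By \eqref{alpha}, $x=\sin\alpha(y)$ is equivalent to
$y=\sqrt{(r^2-x^2)/(1-x^2)}$. For $0<h<r$, integration by parts yields
\[
\int_0^rP^*_{\alpha(y)}(h)\dd y
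=\frac{2h}\pi\int_h^r\sqrt{\frac{r^2-x^2}{x^2-h^2}}\,\frac{{\rm d}x}x=r-h .
\]
For $h\ge r$ the integral vanishes. So $P^*$ also satisfies \eqref{action}.

We now use that $P_\alpha$ does not depend on $r$. Fix $h>0$, and regard
$f=P_\alpha(h)-P^*_\alpha(h)$ as a bounded function of $\xi=\tan^2\alpha$. With
$\xi_0=r^2/(1-r^2)$, equation \eqref{alpha} reads $y^2=(\xi_0-\xi)/(1+\xi_0)$.
Therefore
\[
\int_0^{\xi_0}\frac{f(\xi)}{\sqrt{\xi_0-\xi}}\dd\xi=0\qquad\text{for all }\xi_0>0 .
\]
Convolving once more with $\xi^{-1/2}$ gives $\int_0^{\xi_0}f=0$ for all
$\xi_0$, so $f=0$ almost everywhere. Apply this to all rational $h$ and use
monotonicity in $h$. It follows that $P_\alpha=P^*_\alpha$ for almost every
$\alpha$.

For these $\alpha$, the set $\Omega_\alpha$ equals
$\Omega^*_\alpha=\{(p,h):|h|\le\sin\alpha,\ |p|\le P^*_\alpha(|h|)\}$. The sets
$\Omega^*_\alpha$ are convex by \eqref{derivatives} and depend continuously on
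$\alpha$. Upper semicontinuity of $F_\alpha$ gives
$\Omega_\alpha\supset\Omega^*_\alpha$ for every $\alpha$. Both sets have area
$2q(\alpha)$, the first by Lemma~\ref{lem:area} and the second by continuity. So
they coincide.
\end{proof}

\begin{proof}[Proof of part 3 of Theorem \ref{thm:local}]
Convergence was shown in Lemma~\ref{lem:area}. By \eqref{Omega}, the restriction
of $H$ to $[0,1]$ is inverse to $P_\alpha$. At $p=P_\alpha(\sin\beta)$ we
therefore have $Q(p)=-H'(p)=v(\gamma)$, by \eqref{derivatives}. Thus
$\Prob(|V|\le v(\gamma))=P_\alpha(\sin\beta)$. Substituting
$\cos\beta=\cos\alpha/\cos\gamma$ in \eqref{P} gives \eqref{speedlaw}.
\end{proof}

\section{Proofs of the trajectory statements}\label{sec:proofs}

To prove Theorem~\ref{thm:global} it suffices to show that every subsequential
limit $(\rho,\cZ)$ of Section~\ref{sec:globalflux} equals $(M_r,\cY_r)$ almost
surely.

\subsection{The limiting curves}
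We say that two functions \emph{alternate} if their difference has the signs
$+,-,+$ or $-,+,-$ at three times $s_1<s_2<s_3<s_1+2$. This is an open
condition.

\begin{lemma}\label{lem:geodesic}
Almost surely the following holds for every $Y\in\cY_r$ of amplitude $a>0$. With
$h=\sin\alpha(a)$ and $s_1\le s_2\le s_1+2$,
\begin{equation}\label{length}
d_\rho\big((Y(s_1),s_1),(Y(s_2),s_2)\big)
=\int_{s_1}^{s_2}\big(P_{\alpha(Y(s))}(h)\,|Y'(s)|+h\big)\dd s .
\end{equation}
Moreover, no function in the support of $\rho$ alternates with $Y$.
\end{lemma}

\begin{proof}
Let $|y|<a$. For $\alpha=\alpha(y)$ and $\beta=\alpha(a)$, where $\alpha(r)=0$,
the angle $\gamma$ in \eqref{P} is $\gamma_a(y)$. By \eqref{speed} and
\eqref{derivatives}, $s_a'(y)=-P'_{\alpha(y)}(h)$. Since $F_\alpha$ is the
support function of $\Omega_\alpha$, concavity gives
\[
F_{\alpha(y)}(1,s_a'(y))=P_{\alpha(y)}(h)+h\,s_a'(y).
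\]
So Lemma~\ref{lem:upper} proves ``$\le$'' in \eqref{length} on the rising parts
of $Y$. The symmetry $(y,s)\mapsto(-y,s+2)$ and the triangle inequality extend
this to all $s_1\le s_2$. For $s_2=s_1+2$ the right side is $2(r-h)+2h=2r$ by
\eqref{action}, which also holds for $h=0$. The left side is $2r$ by
\eqref{antipode}. By the triangle inequality, equality must then hold on every
subinterval.

In particular $d_\rho$ is additive along $Y$ at times $s_1<s_2<s_3<s_1+2$. By
\eqref{drho}, the functions that alternate with $Y$ at these times form a
$\rho$-null set. This set is open, so it misses the support.
\end{proof}

\begin{lemma}\label{lem:rigid}
Let $Z\in\cC$ satisfy $Z\le r$, and suppose that $Z$ is not identically $r$ on
any interval of positive length. If $Z$ alternates with no $Y\in\cY_r$ of
positive amplitude, then $Z\in\cY_r$.
\end{lemma}

\begin{proof}
Let $C_a=Y_a(\cdot+1)$, an even function with its maximum at $0$. We may assume
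that $b=\max Z$ is positive and that $Z(0)=b$. Suppose that $Z(s)<C_b(s)$ for
some $s\in(0,2)$. Choose a small $\varepsilon>0$ with $s+\varepsilon<2$,
$Z(s)<C_b(s+\varepsilon)$ and $Z(-\varepsilon)<r$. Take $a=r$ if $b=r$, and take
$a$ slightly larger than $b$ otherwise. Then $C_a(\cdot+\varepsilon)-Z$ is
positive at $-\varepsilon$, negative at $0$ and positive at $s$. This is a
contradiction. So $Z\ge C_b$ on $(0,2)$, and by the mirror argument on $(-2,0)$.
Both functions change sign under a shift by $2$, hence $Z=C_b$.
\end{proof}

\subsection{The empirical measure}
\begin{proof}[Proof of part 1 of Theorem \ref{thm:global}]
The marginals of $\rho$ are uniform. By Fubini's theorem, $\rho$-almost every
$Z$ equals $r$ only on a null set of times. Lemmas~\ref{lem:geodesic} and
\ref{lem:rigid} show that $\rho$ is carried by $\cY_r$.

We next identify the mean measure $\bar\rho=\E\rho$. It is invariant under time
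shifts, so the phase is uniform given the amplitude $b$. Fix $a\in(0,r]$, let
$\varepsilon$ be small, and put $y=C_a(\varepsilon)>0$. The points
$(y,\pm\varepsilon)$ lie on $C_a$, and $a-y=o(\varepsilon)$. By \eqref{length}
their distance is $2\varepsilon\sin\alpha(a)+o(\varepsilon)$.

A curve of amplitude $b$ exceeds $y$ on an arc of $\Rl/4\Z$ of some length
$\ell_b\le2$. Here $\ell_b=0$ for $b\le y$. Since the speed at a given height
increases with the amplitude, $\ell_b\ge2\varepsilon$ for $b\ge a$. With a
uniform phase, the curve separates the two points with probability
$\min(2\varepsilon,\ell_b)/2$. Taking expectations in \eqref{drho} gives
\[
r\,\bar\rho(b\ge a)\le\sin\alpha(a)+o(1)\le r\,\bar\rho(b>y).
\]
Letting $\varepsilon\to0$ we obtain \eqref{amplitude}, so $\bar\rho=M_r$. In
particular, $\rho$ almost surely gives no mass to the amplitudes $0$ and $r$.

It remains to show that $\rho$ is not random. Let $Y\ne\tilde Y$ be curves of
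$\cY_r$ with amplitudes $a\ge\tilde a$. Consider an interval of length $2$ on
which $Y$ rises from $-a$ to $a$. The curves do not meet at its ends. At an
interior meeting point we have $Y'>\tilde Y'$: either $\tilde a<a$ and
$\tilde Y$ is slower, or $\tilde a=a$ and $\tilde Y$ is falling. So the curves
meet exactly once modulo $2$.

It follows that $Y\mapsto(Y(0),Y(1))$ is injective on $\cY_r$. The curves with
$0<a<r$ form an open annulus. By invariance of domain, its image
$O\subset\Rl^2$ is open. For $(y,y')\in O$, equation \eqref{length} gives a
non-random value for
\[
d_\rho\big((y,0),(y',1)\big)=y+y'+2r-4r\,\rho\big(Z(0)\le y,\ Z(1)\le y'\big).
\]
Thus the law of $(Z(0),Z(1))$ under $\rho$ gives a non-random mass to each
rectangle whose closure lies in $O$. This law is carried by $O$ and determines
$\rho$. Hence $\rho=\bar\rho=M_r$.
\end{proof}

\subsection{All trajectories}
To apply Lemma~\ref{lem:rigid} to every element of $\cZ$, we must exclude
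exceptional particles that linger at the boundary.

\begin{lemma}\label{lem:edge}
Let $0<\delta\le1/2$. Let $\Delta$ be the largest size of an interval $I$ of at
most $n$ consecutive integer times during which some particle stays in
$[1,\delta R]$. Under \eqref{regime}, $\E\Delta\le C\delta^{1/3}n$ for large
$n$, where $C$ depends only on $r$.
\end{lemma}

\begin{proof}
For $j\le R/2$ put $L_j=\lceil(n/j)^{2/3}\rceil$. Call $(j,t)\in\Z^2$
\emph{idle} if there is no swap on level $j$ in the $2L_j$ rounds ending with
round $t$. By Lemmas~\ref{lem:gap} and \ref{lem:bijection} and stationarity,
this has probability at most $C(j/n)^{1/3}$.

Fix a trajectory $X$ and an interval $I$ as in the statement. For a power of two
$J\le\delta R$ let $I_J=\{t\in I:J\le X(t)<2J\}$. Suppose that $I_J$ is not
empty, and let $t_1$ and $t_2$ be its first and last elements. Two particles
swap at most once during $I$. So a particle which is below $X$ at some time in
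$[t_1,t_2]$ is below $X$ at time $t_1$ or at time $t_2$. Hence there is a set
$\mathcal S$ of at most $4J$ particles that contains $S(j,t)$ for all $j\le J$
and $t\in I_J$.

Let $j\le J$, and let $t<t'$ be consecutive elements of $I_J$. Suppose that
there is a swap on level $j$ between these times. Then $S(j,t)\ne S(j,t')$,
since otherwise the two particles of the first such swap would swap again. These
two sets are the $j$ lowest members of $\mathcal S$ at the times $t$ and $t'$.
So the members of ranks $j$ and $j+1$ within $\mathcal S$ swap at some time in
between. There are at most $8J^2$ swaps within $\mathcal S$ during $I$.

The swaps on level $j$ cut $I_J$ into blocks. We have just shown that the total
number of blocks over all $j\le J$ is at most $J+8J^2$. In each block, $(j,t)$
is idle for all but at most $2L_j$ times $t$. Summing over $J/2<j\le J$, and
using that the network has period $2n$, we get
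\[
\frac J2\,|I_J|\le CJ^2(n/J)^{2/3}
+\#\{\text{idle }(j,t):\ J/2<j\le J,\ 1\le t\le2n\}.
\]
The right side depends on neither $X$ nor $I$. Therefore
$\E\max_{X,I}|I_J|\le Cn(J/n)^{1/3}$. Summing over $J$ proves the lemma.
\end{proof}

\begin{proof}[Proof of part 2 of Theorem \ref{thm:global}]
By part 1, $\cZ$ contains the support of $M_r$, which is $\cY_r$. Two
trajectories of a network never alternate, so neither do two elements of $\cZ$.
In particular no $Z\in\cZ$ alternates with a curve of $\cY_r$. Clearly $|Z|\le r$.

Suppose that some $Z\in\cZ$ equals $r$ on an interval of length greater than
$\varepsilon\in(0,1)$. Then it equals $-r$ on a translate of this interval. For
each $\delta$ we then have $\Delta\ge\varepsilon n/2$ for all large $n$. By
Lemma~\ref{lem:edge} and Fatou's lemma, this event has probability at most
$2C\delta^{1/3}/\varepsilon$. As $\delta$ is arbitrary, it has probability zero.
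Lemma~\ref{lem:rigid} now gives $\cZ=\cY_r$.
\end{proof}

\section{Conclusion}
For $k/n$ tending to a limit in $(0,1/2)$ we have found the global limit and the
bulk local limit of a random $k$-triangulation. The half-hexagon contributed a
mixing local limit that depends on a single angle, and one tail bound. The
curves \eqref{curve} were then forced by the rule that two particles swap once
in $n$ rounds.

Our use of the ergodic theorem gives no rate of convergence, and the
fluctuations of a trajectory about its curve remain open. It would also be
interesting to have a theorem that is uniform as $r\to0$, and a combinatorial
explanation of the fact that the curves do not depend on $r$.

\end{document}
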